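\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\subw}{\mathsf{subw}}
\newcommand{\ssubw}{\mathsf{\#subw}}
\newcommand{\adw}{\mathsf{adw}}
\newcommand{\fhtw}{\mathsf{fhtw}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\faq}{\textsf{FAQ}}
\newcommand{\faqai}{\textsf{FAQ-AI}}
\newcommand{\panda}{\textsf{PANDA}}
\newcommand{\spanda}{\textsf{\#PANDA}}
\newcommand{\calH}{\mathcal H}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
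\newtheorem{example}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{claim}{Claim}

\begin{document}

\title{Submodular Width and Its Counting Version Can Differ\\ by a Polylogarithmic Factor, and by No More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abo Khamis et al.\ introduced the {\em sharp submodular width} $\ssubw$ to bound the cost of aggregate queries over arbitrary semirings, and asked whether it can be unboundedly larger than the submodular width $\subw$. The separations known so far have a ratio of about $1.01$.

We show that the ratio is unbounded. For every large $w$ there is a hypergraph with $\subw\le w$ and $\ssubw\ge w(\log w)^{1/4-o(1)}$. The arity grows with $w$, as it must. Sum-product queries without free variables on this hypergraph can still be answered in time $\tilde O(N^w)$ over any commutative semiring. On these queries, the exponent $\ssubw$ can therefore be improved by an unbounded factor.

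Our second result limits the gap: every hypergraph satisfies $\ssubw=O(\subw\cdot\sqrt{\log(2\subw)})$. The worst-case ratio is thus polylogarithmic in the width, although we do not determine its exponent between $1/4$ and $1/2$. It follows that some classes have bounded $\ssubw$ and unbounded fractional hypertree width, which answers a second question of the same authors. All results are unconditional.
\end{abstract}

\section{Introduction}

In this article we study how much is lost when the submodular width is adapted from Boolean queries to counting queries. On relations of size at most $N$, the \panda{} algorithm~\cite{panda} decides a Boolean conjunctive query in time $\tilde O(N^{\subw})$, where $\subw$ is Marx's submodular width~\cite{marx13}. The algorithm may produce the same join tuple in several tree decompositions, so it does not count.

In their work on functional aggregate queries with additive inequalities (\faqai), Abo Khamis et al.~\cite{faqai} removed this obstacle by restricting the reasoning that the algorithm may use. The inequality
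\begin{equation}
h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y) \label{eq:submod}
\end{equation}
may be applied only when $X\cap Y$ lies inside one hyperedge. The resulting algorithm, \spanda, works over any semiring and has the exponent $\ssubw$, where $\subw\le\ssubw\le\fhtw$ and $\fhtw$ is the fractional hypertree width. We show that this restriction costs a polylogarithmic factor in the worst case.

\subsection{Motivating examples}

Our construction comes from an inequality that the restricted reasoning can prove, but cannot apply to its own output.

\begin{example}\label{ex:once}
Arrange $t^2$ variables in a $t\times t$ array. A {\em transversal} picks one variable from each row. Let all $t^t$ transversals be hyperedges, so that each row has fractional edge cover number $t$. Nevertheless, if a polymatroid is at most $1$ on every transversal, then it is at most $2$ on the average row (Lemma~\ref{lmm:rows}). The proof uses~\eqref{eq:submod} only when $X\cap Y$ is part of a transversal, so it obeys the restriction.\qed
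\end{example}

\begin{example}\label{ex:twice}
Now take many arrays, and do not make their transversals hyperedges. Instead, collect these transversals into groups of $t$, each group drawn from $t$ different arrays. Write each group as the rows of a {\em derived} array, and let the transversals of the derived arrays be the hyperedges.

One application of the inequality shows that the transversals of the original arrays have average value at most $2$. A second application shows that their rows have average value at most $4$. The second application conditions on sets that lie in no hyperedge. For a variant of this construction, we show that the restricted reasoning can prove only a far weaker bound on the rows.\qed
\end{example}

\subsection{The gap problem}

Two of the open problems in~\cite[Section 5]{faqai} concern the position of $\ssubw$ between its neighbors.
\begin{enumerate}
\item Can $\subw$ be unboundedly smaller than $\ssubw$ on a class of queries?
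\item Can a class have bounded $\ssubw$ and unbounded $\fhtw$?
\end{enumerate}
We answer both by estimating the function
\[
\gamma(w):=\frac1w\,\sup\{\ssubw(\calH)\mid \subw(\calH)\le w\}.
\]

\subsection{Our contributions}

We prove that, as $w\to\infty$,
\begin{equation}
(\log w)^{1/4-o(1)}\ \le\ \gamma(w)\ \le\ O\bigl((\log w)^{1/2}\bigr). \label{eq:main}
\end{equation}

\paragraph*{An unbounded ratio}
Our main result is the lower bound in~\eqref{eq:main} (Theorem~\ref{thm:lower}). It answers the first question affirmatively, whether the gap is measured as a difference or as a ratio. We build many polymatroids that look identical inside every hyperedge, each of which is large on different rows. Their pointwise maximum satisfies all the restricted inequalities. We then place copies of this structure on a Boolean cube, so that every tree decomposition has a bag containing many rows.

\paragraph*{Improving the exponent $\ssubw$}
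The large value of $\ssubw$ on our hypergraphs does not reflect the cost of counting. We answer their sum-product queries without free variables in time $\tilde O(N^w)$ over any commutative semiring. This improves the exponent guaranteed by \spanda{} on these queries by a factor of $(\log w)^{1/4-o(1)}$.

\paragraph*{A near-linear upper bound}
The upper bound in~\eqref{eq:main} holds for all hypergraphs (Theorem~\ref{thm:upper}). Thus no class has bounded $\subw$ and unbounded $\ssubw$. Together with an example of Marx, this answers the second question affirmatively (Corollary~\ref{cor:bounded}).

\subsection{Related work}

The closest lower bound is due to Bringmann and Gorbachev~\cite{bg}, who found the first separations of $\subw$ from $\ssubw$ by computer search. One of their graphs has $\subw=9/4$ and $\ssubw=25/11$, a ratio of $100/99$. They also show that this pattern can be counted with exponent $9/4$. An unbounded ratio requires unbounded arity: if all hyperedges have size at most $\rho$, then the function $|X|/\rho$ shows that $\ssubw\le\mathsf{tw}+1\le\rho\cdot\subw$, where $\mathsf{tw}$ is the treewidth. Lanzinger, Merkl and Suciu~\cite{lms} separate $\subw$ from several widths that lie below it.

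The closest upper bounds are in terms of the adaptive width $\adw\le\subw$. Marx~\cite{marx13} proved $\subw=O(\adw^4)$. Building on Korchemna et al.~\cite{klssx}, Lanzinger~\cite{lanzinger} proved $\ssubw\le\fhtw=O(\adw\log(2\adw))$ on classes of bounded incidence degeneracy or bounded primal independence number. For general hypergraphs one cannot pass through $\fhtw$, which is not bounded by any function of $\adw$~\cite{marx11}.

We use several existing ideas. Lemma~\ref{lmm:matroid} is a variant of the matroids that Balcan and Harvey~\cite{bh} build from expanders, which resemble Hrushovski's predimension construction~\cite{hrushovski}. Our algorithm splits relations into nearly uniform parts, as in~\cite{anstv,marx13}. Section~\ref{sec:upper} follows the plan of Marx's proof of $\subw=O(\adw^4)$: ordered marginal values, separators that are closed under earlier neighbors, and a recursion on their cost. Its minimax step is a version of~\cite[Section 3.2]{lanzinger}. Obtaining vertex separators from line embeddings is due to Feige, Hajiaghayi and Lee~\cite{fhl}.

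\section{Preliminaries}

Logarithms are in base $2$. Hypergraphs $\calH=(\calV,\calE)$ are finite and non-empty, and every vertex lies in some hyperedge. A {\em face} is a subset of a hyperedge, possibly empty. Two vertices are {\em adjacent} if they share a hyperedge; this defines the {\em primal graph}.

An \faq{} query~\cite{faq} on $\calH$ without free variables asks for $\bigoplus_{x_\calV}\bigotimes_{e\in\calE}R_e(x_e)$ over a commutative semiring. Each factor $R_e$ is given by its at most $N$ non-zero entries, where $N\ge2$. Runtimes are in data complexity with unit-cost semiring operations, and $\tilde O$ hides a polylogarithmic factor in $N$.

\subsection{Tree decompositions and relaxed polymatroids}

A {\em tree decomposition} $(T,\chi)$ assigns a bag $\chi(z)\subseteq\calV$ to each node $z$ of a tree $T$. Every hyperedge must lie in a bag, and the nodes whose bags contain a given vertex must form a subtree. We use two standard facts. Every clique of the primal graph lies in a bag. For any non-negative weights on the nodes of a tree, there is a node whose removal leaves components of at most half the total weight.

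Let $h:2^\calV\to\R_+$ be monotone with $h(\emptyset)=0$. It is a {\em polymatroid} if~\eqref{eq:submod} holds for all $X,Y$. It is an {\em $\calE$-polymatroid}, or {\em relaxed polymatroid}, if~\eqref{eq:submod} holds whenever $X\cap Y$ is a face~\cite{faqai}. It is {\em edge dominated} if $h(e)\le1$ for all $e\in\calE$. The quantity
\[
\max_h\ \min_{(T,\chi)}\ \max_{z\in V(T)}h(\chi(z))
\]
is $\adw(\calH)$, $\subw(\calH)$ or $\ssubw(\calH)$ when $h$ ranges over the edge dominated modular functions, polymatroids or $\calE$-polymatroids, respectively. We have $1\le\adw\le\subw\le\ssubw$.

\begin{lemma}\label{lmm:closure}~
\begin{enumerate}
\item[(a)] The pointwise maximum of finitely many polymatroids that agree on all faces is an $\calE$-polymatroid.
\item[(b)] Let $\calH$ be a disjoint union of hypergraphs $(\calV_j,\calE_j)$, possibly with additional binary hyperedges that join different sets $\calV_j$. If each $h_j$ is an $\calE_j$-polymatroid, then $h(X):=\sum_jh_j(X\cap\calV_j)$ is an $\calE$-polymatroid.
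\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $X\cap Y$ be a face. The polymatroid that attains the maximum at $X\cup Y$ also attains it at $X\cap Y$, so its inequality~\eqref{eq:submod} implies that of the maximum. For (b), every face of $\calH$ meets $\calV_j$ in a face of $(\calV_j,\calE_j)$.
\end{proof}

\subsection{Isoperimetry and line embeddings}

For $p\in\{0,1\}^r$, let $p\oplus i$ be $p$ with coordinate $i$ flipped.

\begin{theorem}[Talagrand~\cite{talagrand}]\label{thm:talagrand}
There is a constant $c_1>0$ such that, for every $r$ and every $\calA\subseteq\{0,1\}^r$ of density $\alpha=|\calA|/2^r$,
\[
\sum_{p\in\calA}\sqrt{|\{i\mid p\oplus i\notin\calA\}|}\ \ge\ c_1\,\alpha(1-\alpha)\,2^r .
\]
\end{theorem}

\begin{theorem}[Arora, Rao and Vazirani~\cite{arv}; see~\cite{fhl} for this form]\label{thm:arv}
There is a constant $c_2>0$ with the following property. Let $(Y,\delta)$ be a finite metric space with $|Y|\ge2$ that embeds isometrically in $\ell_1$. Let $u,v$ be independent samples from a distribution on $Y$. Then some $1$-Lipschitz function $f:Y\to\R$ satisfies
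\[
\E|f(u)-f(v)|\ \ge\ c_2\,\frac{\E\,\delta(u,v)}{\sqrt{\log|Y|}} .
\]
\end{theorem}

\section{Separating relaxed polymatroids from polymatroids}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every sufficiently large $w$ there is a hypergraph $\calH$ such that:
\begin{enumerate}
\item[(a)] $\subw(\calH)\le w$;
\item[(b)] $\ssubw(\calH)\ge w\,(\log w)^{1/4}\cdot 2^{-4\sqrt{\log\log w}}$;
\item[(c)] every \faq{} query on $\calH$ without free variables, over any commutative semiring, can be answered in time $\tilde O(N^w)$.
\end{enumerate}
\end{theorem}

We first separate the two kinds of functions on a prescribed list of sets. Tree decompositions enter only in Section~\ref{subsec:cube}.

\begin{definition}[Gadget]
An {\em $(r,\beta,\lambda)$-gadget} is a hypergraph with a partition of its vertices into {\em targets} $B_1,\dots,B_r$ such that:
\begin{enumerate}
\item[(G1)] every edge dominated polymatroid $g$ satisfies $\sum_{i\in[r]}g(B_i)\le r\beta$;
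\item[(G2)] some edge dominated relaxed polymatroid $h$ satisfies $h(B_I)\ge\lambda\beta\sqrt{|I|}$ for all $I\subseteq[r]$, where $B_I:=\bigcup_{i\in I}B_i$.
\end{enumerate}
\end{definition}

\subsection{Rows and transversals}

The number of transversals in Example~\ref{ex:once} is exponential in the side of the array, which is too large for us. We use a product version. Let $A=[t]^d$ and $K=|A|=t^d$. The {\em rows} of the array $A\times A$ are the sets $\{j\}\times A$. Let $\Phi$ be the set of maps $\varphi:A\to A$ of the form
\[
\varphi(j_1,\dots,j_d)=(\varphi_1(j_1),\dots,\varphi_d(j_d)),\qquad \varphi_1,\dots,\varphi_d:[t]\to[t].
\]
Thus $|\Phi|=K^t$. From now on, the {\em transversals} are the sets $\tr(\varphi):=\{(j,\varphi(j))\mid j\in A\}$ with $\varphi\in\Phi$.

\begin{lemma}\label{lmm:rows}
For every polymatroid $g$ on $A\times A$, and for uniformly random $j\in A$ and $\varphi\in\Phi$,
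\[
\E\,g(\{j\}\times A)\ \le\ 2^d\,\E\,g(\tr(\varphi)).
\]
\end{lemma}
\begin{proof}
First let $d=1$. Fix $j$, and write $P_j:=\{(i,\varphi(i))\mid i<j\}$. By monotonicity and submodularity,
\[
g(\{j\}\times[t])\le g(\tr(\varphi))+\sum_{a\in[t]}\bigl[g(P_j\cup\{(j,a)\})-g(P_j)\bigr].
\]
The value $\varphi(j)$ is uniform and independent of $P_j$, so the sum has expectation $t\cdot\E[g(P_{j+1})-g(P_j)]$. Averaged over $j\in[t]$, these terms telescope to $\E\,g(\tr(\varphi))$.

For general $d$, identify $A\times A$ with $([t]\times[t])^d$. A random row is a product of $d$ independent random rows of $[t]\times[t]$, and likewise for transversals. When all other factors are fixed, $X\mapsto g(Y_1\times\dots\times X\times\dots\times Y_d)$ is a polymatroid. We can thus replace rows by transversals one factor at a time, losing a factor of $2$ each time.
\end{proof}

\subsection{Polymatroids with prescribed local values}

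We need set systems with little overlap, which a standard random construction provides.

\begin{lemma}\label{lmm:partitions}
Let $b\ge2$ divide $n$, let $\Delta\ge1$, and let $\sigma\ge\log(b\Delta)+5$ be an integer. There are $\Delta$ partitions of $[n]$ into blocks of size $b$ such that any $k\le n/(2b^2)$ of the $\Delta n/b$ blocks cover at least $(b-\sigma)k$ elements. Blocks of different partitions count as different.
\end{lemma}
\begin{proof}
Cut $\Delta$ independent random permutations of $[n]$ into consecutive blocks. Fix the positions of $k\ge1$ blocks, and put $x:=b^2k/n\le1/2$. Reveal their $bk$ entries one at a time. Each entry is uniform over at least $n-bk\ge n/2$ values, so it repeats an earlier entry with conditional probability at most $2bk/n$. Since $\sigma\ge6>2\mathrm e$, the probability of at least $\sigma k$ repeats is at most
\[
\binom{bk}{\sigma k}\Bigl(\frac{2bk}{n}\Bigr)^{\sigma k}\le\Bigl(\frac{2\mathrm e\,x}{\sigma}\Bigr)^{\sigma k}\le x^{\sigma k}.
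\]
There are at most $(\mathrm e\Delta n/(bk))^k=(\mathrm e\Delta b/x)^k$ choices of positions. The total failure probability is therefore at most $\sum_{k\ge1}(\mathrm e\Delta b\,2^{1-\sigma})^k\le\sum_{k\ge1}(\mathrm e/16)^k<1$.
\end{proof}

Let $(L_F)_F$ be a finite indexed family of subsets of a finite set $P$. For a set $\calJ$ of indices, define
\[
L(\calJ):=\bigcup_{F\in\calJ}L_F,\qquad \ov(\calJ):=\sum_{F\in\calJ}|L_F|-|L(\calJ)|.
\]

\begin{lemma}[Variant of a construction in~\cite{bh}]\label{lmm:matroid}
Let $\theta\ge1$ and $\tau\ge2$ be integers, and suppose that $\ov(\calJ)\le\theta|\calJ|/4$ whenever $|\calJ|\le2\tau$. Define
\[
\psi(\calJ,X):=\theta|\calJ|-\ov(\calJ)+|X\setminus L(\calJ)|,\qquad
g(X):=\min\Bigl\{\frac{\theta\tau}2,\ \min_{|\calJ|\le2\tau}\psi(\calJ,X)\Bigr\}.
\]
Then $g$ is a polymatroid on $P$, and $g(X)=\min\{|X|,\theta\}$ whenever $X$ is contained in some $L_F$.
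\end{lemma}
\begin{proof}
For $|\calJ|\le2\tau$ we have
\begin{equation}
\psi(\calJ,X)\ge\tfrac34\theta|\calJ|. \label{eq:barrier}
\end{equation}
So $g$ is non-negative. It is clearly monotone, and $g(\emptyset)=0$. The identity $\psi(\calJ,X)=\sum_{F\in\calJ}(\theta-|L_F|)+|X\cup L(\calJ)|$ gives
\begin{equation}
\psi(\calJ\cup\calJ',X\cup Y)+\psi(\calJ\cap\calJ',X\cap Y)\le\psi(\calJ,X)+\psi(\calJ',Y). \label{eq:psi}
\end{equation}
If $g(X)$ or $g(Y)$ equals the cap $\theta\tau/2$, then~\eqref{eq:submod} follows from monotonicity. Otherwise~\eqref{eq:barrier} shows that the minimizers $\calJ$ for $X$ and $\calJ'$ for $Y$ each have fewer than $\tau$ members. Their union is then admissible, and~\eqref{eq:psi} gives~\eqref{eq:submod}.

Now let $X\subseteq L_F$. Then $\psi(\emptyset,X)=|X|$ and $\psi(\{F\},X)=\theta$. Every non-empty admissible $\calJ$ has $\psi(\calJ,X)\ge\theta$: a singleton has no overlap, and larger sets are covered by~\eqref{eq:barrier}. The cap is also at least $\theta$.
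\end{proof}

\subsection{Constructing the gadget}

Fix an integer $D\ge7$, and set
\begin{equation}
t:=2^D,\qquad \sigma:=t^2,\qquad \kappa:=t^D,\qquad r:=\kappa^4. \label{eq:params}
\end{equation}
Note that $\sigma\ge(t+1)D^2+5$. The next proposition carries out the plan of Example~\ref{ex:twice}.

\begin{proposition}\label{prop:scale}
Let $d\in[D]$ and $K=t^d$. There is a hypergraph with a partition of its vertices into $B_1,\dots,B_r$ such that:
\begin{enumerate}
\item[(a)] every edge dominated polymatroid $g$ satisfies $\sum_ig(B_i)\le2\cdot4^d\sigma r$;
\item[(b)] some edge dominated relaxed polymatroid $h$ satisfies $h(B_I)\ge\frac1{16}\min\{K|I|,\ r/K^3\}$ for all $I\subseteq[r]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $n:=2\sigma r/K$. All parameters are powers of two, and both $4K^2$ and $8\sigma^2$ divide $n$. The vertex set is $[n]\times A\times A$, viewed as $n$ arrays.

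\medskip\noindent{\em Hyperedges.}
Apply Lemma~\ref{lmm:partitions} with $b=K$ and $\Delta=|\Phi|=K^t$. This is allowed because $\log(b\Delta)\le(t+1)D^2$. We obtain one partition of $[n]$ for each $\varphi\in\Phi$, and call its blocks the {\em groups of type $\varphi$}. List the members of such a group $F$ as $(i_x)_{x\in A}$. The {\em derived array} of $F$ has the vertex $(i_x,j,\varphi(j))$ in position $(x,j)\in A\times A$. Its rows are thus the sets $\{i\}\times\tr(\varphi)$ with $i\in F$.

The hyperedges are the transversals of all derived arrays. They cover all vertices. A hyperedge that comes from $F$ consists of exactly one vertex of $\{i\}\times\tr(\varphi)$ for each $i\in F$.

\medskip\noindent{\em Targets.}
Apply Lemma~\ref{lmm:partitions} again, with $b=2\sigma$ and $\Delta=K$; now $\log(b\Delta)\le(D+1)^2$. We obtain one partition of $[n]$ for each $j\in A$. Each block $M$ of the $j$-th partition gives the target $M\times\{j\}\times A$. There are $Kn/(2\sigma)=r$ targets, and every row of every original array lies in exactly one of them.

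\medskip\noindent{\em Proof of (a).}
By Lemma~\ref{lmm:rows}, the rows of each derived array have average value at most $2^d$. Each set $\{i\}\times\tr(\varphi)$ is a row of exactly one derived array, so these sets also have average value at most $2^d$. Applying Lemma~\ref{lmm:rows} to the original arrays shows that their $nK=2\sigma r$ rows have average value at most $4^d$. Subadditivity gives (a).

\medskip\noindent{\em Proof of (b).}
A {\em marking} consists of a set $\Sigma\subseteq[n]$ and a row index $j_i\in A$ for each $i\in\Sigma$. Given a marking, we collapse each array to a single point, except that vertices of marked rows stay distinct. Formally, let $P$ be the disjoint union of $[n]$ and $U:=\Sigma\times A$, and define
\[
\pi(i,j,a):=\begin{cases}(i,a)&\text{if $i\in\Sigma$ and $j=j_i$},\\ i&\text{otherwise.}\end{cases}
\]
For a group $F$ of type $\varphi$, let
\[
L_F:=F\cup\{(i,\varphi(j_i))\mid i\in F\cap\Sigma\}.
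\]
Every hyperedge that comes from $F$ is mapped by $\pi$ into $L_F$. The map is injective on this hyperedge, because its vertices lie in different arrays.

Let $\theta:=8\sigma$ and $\tau:=n/(4K^2)=\sigma r/(2K^3)\ge2$. Consider a set $\calJ$ of at most $2\tau$ groups, and let $m_i$ be the number of them that contain $i$. By the choice of the groups,
\begin{equation}
\sum_{i\in[n]}\max\{m_i-1,0\}\le\sigma|\calJ|. \label{eq:repeats}
\end{equation}
The point $i$ contributes $\max\{m_i-1,0\}$ to $\ov(\calJ)$. For $i\in\Sigma$, the points $(i,a)$ occur $m_i$ times in total, so together they contribute at most the same amount. Hence $\ov(\calJ)\le2\sigma|\calJ|=\theta|\calJ|/4$, and Lemma~\ref{lmm:matroid} gives a polymatroid $g$ on $P$.

The function $X\mapsto g(\pi(X))/\theta$ is a polymatroid on the vertices, since $\pi(X\cup Y)=\pi(X)\cup\pi(Y)$ and $\pi(X\cap Y)\subseteq\pi(X)\cap\pi(Y)$. Its value on a face $X$ is $\min\{|X|/\theta,1\}$, {\em which does not depend on the marking}. Let $h$ be the maximum of these polymatroids over all markings. By Lemma~\ref{lmm:closure}(a), $h$ is an edge dominated relaxed polymatroid.

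It remains to bound $h$ from below. By~\eqref{eq:repeats}, we have $|U\cap L(\calJ)|\le\sum_{i\in\Sigma}m_i\le|\Sigma|+\sigma|\calJ|$. Therefore
\[
\psi(\calJ,U)\ge6\sigma|\calJ|+K|\Sigma|-|\Sigma|-\sigma|\calJ|\ge K|\Sigma|/2 .
\]
If a set $X$ contains a full row from each of $m$ different arrays, then marking these rows gives
\[
h(X)\ge\min\{\tau/2,\ Km/(16\sigma)\}.
\]
By the choice of the targets, any $s\le n/(8\sigma^2)=r/(4\sigma K)$ of them contain full rows from at least $\sigma s$ different arrays. Taking $s=\min\{|I|,\,r/(4\sigma K)\}$, we get
\[
h(B_I)\ge\min\Bigl\{\frac{\sigma r}{4K^3},\ \frac{K|I|}{16},\ \frac r{64\sigma}\Bigr\}.
\]
Since $4\sigma\le t^3\le K^3$, this proves (b).
\end{proof}

Each value of $K$ serves one range of sizes $|I|$, so we combine all of them.

\begin{proposition}\label{prop:gadget}
With the parameters~\eqref{eq:params}, there is an $\bigl(r,\ 3mt^4,\ \kappa/(48t^5)\bigr)$-gadget for every integer $m\ge1$.
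\end{proposition}
\begin{proof}
Take the disjoint union of $m$ copies of each of the $D$ hypergraphs from Proposition~\ref{prop:scale}. Let $B_i$ be the union of their $i$-th targets. Property (G1) follows from subadditivity, because $2\sigma\sum_{d\le D}4^d\le3t^4$.

For (G2), let $h$ be the sum of the relaxed polymatroids of all the parts, as in Lemma~\ref{lmm:closure}(b). It is edge dominated. Let $s:=|I|\ge1$ and $x:=\kappa/\sqrt s\le\kappa$. Let $K$ be the largest of $t,t^2,\dots,t^D$ that is at most $x$, or $K=t$ if there is none. In both cases $K\ge x/t$, so $Ks\ge\kappa\sqrt s/t$. In the first case, $r/K^3\ge r/x^3=\kappa s^{3/2}\ge\kappa\sqrt s$. In the second case, $r/K^3\ge\kappa^3=\kappa\sqrt r\ge\kappa\sqrt s$. The $m$ copies with this value of $K$ thus give $h(B_I)\ge m\kappa\sqrt s/(16t)$, which is (G2).
\end{proof}

\subsection{From gadgets to tree decompositions}
\label{subsec:cube}

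Fix an $(r,\beta,\lambda)$-gadget in which $r\ge4$, $\lambda\le r$, and $\beta$ is a positive integer.

\begin{definition}[Cube hypergraph]
For each $p\in\{0,1\}^r$, the {\em cube hypergraph} $\calH$ contains a separate copy of the gadget, with targets $B^p_1,\dots,B^p_r$, and a set $C^p$ of $r^2\beta$ new vertices, called a {\em hub}. Its hyperedges are:
\begin{itemize}
\item the hyperedges of all copies of the gadget;
\item all subsets of size one or two of each hub;
\item all pairs $\{u,v\}$ with $u\in B^p_i$ and $v\in C^p\cup C^{p\oplus i}$, for every $p$ and $i$.
\end{itemize}
\end{definition}

To separate the hubs at $p$ and $p\oplus i$, one has to remove $B_i^p$. Cutting the cube along coordinates gives the following decompositions.

\begin{lemma}\label{lmm:td}
Give each target $B_i^p$ a non-negative weight, so that the total weight in each copy is at most $rb$. Then $\calH$ has a tree decomposition in which every bag consists of at most one hub together with targets of total weight at most $3\cdot2^rb$. Moreover, every copy of the gadget lies in a bag.
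\end{lemma}
\begin{proof}
The nodes of the tree are subcubes, and the root is $\{0,1\}^r$. Consider a subcube $\calC$ with $k\ge1$ free coordinates. For some free coordinate $i$, the targets $B_i^p$ with $p\in\calC$ have total weight at most $2^krb/k$. We {\em select} these targets at $\calC$, and split $\calC$ along $i$ into two children. The bag of a node consists of the targets selected at that node and at its ancestors. The bag of a leaf $\{p\}$ also contains $C^p$.

Each coordinate $i$ is split exactly once on the path to the leaf $\{p\}$, at a subcube that contains both $p$ and $p\oplus i$. So this leaf's bag contains $B_i^p$ and $B_i^{p\oplus i}$ for every $i$, and all hyperedges are covered. Each target is selected at exactly one node, and occurs precisely in the subtree of that node. Finally, the weight in a bag is at most $rb\sum_{k=1}^r2^k/k\le3\cdot2^rb$. The last inequality is checked directly for $r\le3$ and follows by induction for larger $r$.
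\end{proof}

\begin{proposition}\label{prop:cube}
The cube hypergraph satisfies:
\begin{enumerate}
\item[(a)] $\subw(\calH)\le4\cdot2^r\beta$;
\item[(b)] $\ssubw(\calH)\ge\frac{3c_1}{32}\,\lambda\,2^r\beta$;
\item[(c)] every \faq{} query on $\calH$ without free variables can be answered in time $\tilde O(N^{10\cdot2^r\beta})$.
\end{enumerate}
\end{proposition}
\begin{proof}
First we prove (a). Given an edge dominated polymatroid $g$, apply Lemma~\ref{lmm:td} with the weights $g(B_i^p)$ and $b=\beta$, which (G1) allows. A hub adds at most $r^2\beta\le2^r\beta$ to the value of a bag.

\medskip
Next we prove (b). Let $h^p$ be the function from (G2) on the vertex set $\calV^p$ of the copy at $p$. Define
\[
h(X):=\frac12\sum_p\bigl(h^p(X\cap\calV^p)+|X\cap C^p|\bigr).
\]
Treat each hub vertex as a one-vertex hypergraph. Lemma~\ref{lmm:closure}(b) then shows that $h$ is a relaxed polymatroid, and the factor $1/2$ makes it edge dominated.

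Let $(T,\chi)$ be any tree decomposition. Each hub $C^p$ is a clique, so it lies in the bag of some node $z_p$. Choose a node $z$ such that each component of $T-z$ contains $z_p$ for at most half of the points $p$. Partition the cube into classes according to the component that contains $z_p$, where each $p$ with $z_p=z$ forms its own class. Every class has density at most $1/2$, so some union $\calA$ of classes has density in $[1/4,3/4]$. Put
\[
S:=\chi(z),\qquad Z:=\{p\mid C^p\subseteq S\},\qquad I(p):=\{i\mid B_i^p\subseteq S\}.
\]

Suppose that $p\in\calA$ and $p\oplus i\notin\calA$, and that neither point is in $Z$. Pick $v\in C^p\setminus S$ and $v'\in C^{p\oplus i}\setminus S$. The subtrees of $v$ and $v'$ lie in different components of $T-z$. Every vertex of $B_i^p$ is adjacent to both $v$ and $v'$, so it belongs to $S$. Hence $i\in I(p)$.

At most $r|Z|$ edges of the cube meet $Z$. Therefore
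\[
\sum_{p\in\calA}\sqrt{|\{i\mid p\oplus i\notin\calA\}|}\ \le\ \sum_p\sqrt{|I(p)|}+r|Z|.
\]
By (G2), the assumption $\lambda\le r$, and Theorem~\ref{thm:talagrand},
\[
2h(S)\ \ge\ \lambda\beta\sum_p\sqrt{|I(p)|}+r^2\beta|Z|\ \ge\ \lambda\beta\cdot\frac{3c_1}{16}\,2^r .
\]

\medskip
Finally we prove (c). For each $p$, compute the join $J^p$ of the supports of the factors in the copy at $p$. By (G1) for modular functions and linear programming duality, the gadget has fractional edge cover number at most $r\beta$. A worst-case optimal join algorithm~\cite{nprr} thus computes $J^p$ in time $\tilde O(N^{r\beta})$.

\begin{claim}\label{clm:parts}
In time $\tilde O(N^{r\beta})$ we can partition $J^p$ into polylogarithmically many parts such that, in each part, the sizes of the projections onto $B_1^p,\dots,B_r^p$ have product at most $N^{3r\beta}$.
\end{claim}

To see this, let $J\subseteq J^p$ be the non-empty set of tuples that are not yet assigned to a part. For $x\in J$, let $q_i(x)$ be the fraction of tuples in $J$ that agree with $x$ on $B_i^p$. The entropy function of the uniform distribution on $J$, divided by $\log N$, is an edge dominated polymatroid. By (G1), the average of $\sum_i\log(1/q_i(x))$ over $J$ is at most $r\beta\log N$.

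Put $\ell_i(x):=\lceil\log(1/q_i(x))\rceil$. By Markov's inequality, at least half of the tuples in $J$ satisfy
\[
\sum_i\ell_i(x)\le2r\beta\log N+r\le3r\beta\log N.
\]
Split these tuples into parts according to the vector $(\ell_1,\dots,\ell_r)$, which takes polylogarithmically many values. Within a part, each value on $B_i^p$ has frequency at least $2^{-\ell_i}$ in $J$, so there are at most $2^{\ell_i}$ such values. Repeating this $O(\log N)$ times exhausts $J^p$ and proves Claim~\ref{clm:parts}.

Now choose one part for each $p$, and add the indicator functions of the chosen parts to the query as factors. Every assignment with a non-zero product survives exactly one choice. The answer is therefore the semiring sum of the answers to these polylogarithmically many queries.

For a fixed choice, treat each target as a single variable whose domain is the corresponding projection. Apply Lemma~\ref{lmm:td} with $b=3\beta$, where the weight of a target is the base-$N$ logarithm of its domain size. Each hub variable has at most $N$ relevant values, given by its unary factor. Every factor, including the new indicators, lies in a bag. Every bag has at most $N^{9\cdot2^r\beta+r^2\beta}\le N^{10\cdot2^r\beta}$ assignments. Variable elimination along this decomposition gives the claimed time.
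\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D$ be the largest integer for which the parameters~\eqref{eq:params} satisfy $30t^42^r\le w$. For large $w$ we have $D\ge7$. Let $m:=\lfloor w/(30t^42^r)\rfloor$, and let $\calH$ be the cube hypergraph of the gadget from Proposition~\ref{prop:gadget}. Then $\beta=3mt^4$ satisfies $w/2\le10\cdot2^r\beta\le w$. Proposition~\ref{prop:cube} gives (a), (c), and $\ssubw(\calH)=\Omega(w\kappa/t^5)$.

Recall that $r=2^{4D^2}$. By the maximality of $D$, we have $\log w\le2\cdot2^{4(D+1)^2}$, and hence $(\log w)^{1/4}\le4\kappa t^2$. So $\ssubw(\calH)=\Omega(w(\log w)^{1/4}/t^7)$. Also $\log\log w\ge4D^2$, so $t^7\le2^{3.5\sqrt{\log\log w}}$. This proves (b) for large $w$.
\end{proof}

\section{Bounding the sharp submodular width}
\label{sec:upper}

We now show that the gap in Theorem~\ref{thm:lower} cannot be increased beyond a factor of $O(\sqrt{\log w})$.

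\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every hypergraph $\calH$ satisfies
\[
\ssubw(\calH)\le C\,a\sqrt{\log(2a)},\qquad\text{where } a:=\adw(\calH)\le\subw(\calH).
\]
\end{theorem}

Throughout this section we fix $\calH$, its primal graph $G$, and an edge dominated $\calE$-polymatroid $h$. A {\em packing} is a function $\nu:\calV\to\R_+$ with $\nu(e)\le1$ for all $e\in\calE$, where $\nu(X):=\sum_{v\in X}\nu(v)$. Packings are exactly the edge dominated modular functions.

\subsection{Marginal values inside one hyperedge}

Marx~\cite{marx13} conditions a vertex on all of its earlier neighbors. A relaxed polymatroid does not permit this, so we condition within the best single hyperedge.

\begin{definition}[Cost]
For $v\notin X$, let
\[
\partial(v\mid X):=\min_{e\in\calE:\ v\in e}\bigl[h((X\cap e)\cup\{v\})-h(X\cap e)\bigr]\ \in[0,1].
\]
Given a linear order $<$ on $W\subseteq\calV$, let $\nu_<(v):=\partial(v\mid\{u\in W: u<v\})$ for $v\in W$, and $\nu_<(v):=0$ for $v\notin W$. Define $\cost(W)$ as the minimum of $\nu_<(W)$ over all linear orders on $W$.
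\end{definition}

\begin{lemma}\label{lmm:cost}~
\begin{enumerate}
\item[(a)] If $v\notin X\cup Y$ and every neighbor of $v$ in $Y$ belongs to $X$, then $\partial(v\mid X)\le\partial(v\mid Y)$.
\item[(b)] $h(W)\le\cost(W)$.
\item[(c)] Every $\nu_<$ is a packing.
\item[(d)] $\cost(X\cup Y)\le\cost(X)+\cost(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we have $Y\cap e\subseteq X\cap e$ for every $e\ni v$, and $h$ is submodular on the subsets of $e$.

For (b), the sets $X$ and $(X\cap e)\cup\{v\}$ intersect in the face $X\cap e$. So~\eqref{eq:submod} gives $h(X\cup\{v\})-h(X)\le\partial(v\mid X)$. Sum this along an optimal order.

For (c), use the hyperedge $e$ in the minimum for every $v\in e\cap W$. The resulting sum telescopes to $h(e\cap W)\le1$.

For (d), list $X$ in its optimal order, then list $Y\setminus X$ in the optimal order of $Y$, and apply (a).
\end{proof}

\subsection{Separators of small cost}

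A {\em separation} is a partition $(V_1,S,V_2)$ of $\calV$, possibly with empty parts, such that $G$ has no edge between $V_1$ and $V_2$.

\begin{lemma}\label{lmm:round}
Let $x:\calV\to\R_+$ satisfy $\sum_v\nu(v)x(v)\le a$ for every packing $\nu$. Let $f:\calV\to\R$ satisfy $|f(u)-f(v)|\le x(u)+x(v)$ for all adjacent $u,v$. Then there are separations $(V_1^y,S^y,V_2^y)$ for $y\in\R$ such that $f<y$ on $V_1^y$, $f>y$ on $V_2^y$, and
\[
\int_\R\cost(S^y)\,dy\le48a.
\]
\end{lemma}
\begin{proof}
Let $x'(v):=x(v)+1/|\calV|>0$. Every packing satisfies $\sum_v\nu(v)x'(v)\le a+1\le2a$. The intervals $I(v):=[f(v)-x'(v),\,f(v)+x'(v)]$ of adjacent vertices intersect.

We enlarge these intervals by the well-known one-third trick. For $\alpha\in\{0,1/3\}$, consider the system of intervals
\[
2^{-j}\bigl([0,1)+i+(-1)^j\alpha\bigr),\qquad i,j\in\mathbb Z.
\]
Within one system, every endpoint at level $j$ is an endpoint at level $j+1$, so any two intervals are nested or disjoint. At level $j$, endpoints of different systems are at least $2^{-j}/3$ apart. Choose $j$ with $6x'(v)<2^{-j}\le12x'(v)$. Then $I(v)$ avoids the level-$j$ endpoints of at least one system, and so lies in a level-$j$ interval $J(v)$ of that system. Assign $v$ to this system, and let $\calV_\alpha$ be the set of vertices assigned to system $\alpha$.

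Let $S^y:=\{v\mid y\in J(v)\}$. Every other vertex has $I(v)$ entirely below or entirely above $y$. Put it in $V_1^y$ or $V_2^y$ accordingly. This is a separation.

Order $\calV_\alpha$ by non-increasing length of $J(v)$, and let $\nu_\alpha$ be the packing of this order. If $u\in\calV_\alpha$ is an earlier neighbor of $v\in\calV_\alpha$, then $J(u)$ and $J(v)$ intersect, and hence $J(v)\subseteq J(u)$. Thus $S^y\cap\calV_\alpha$ contains all earlier neighbors of each of its vertices. Lemma~\ref{lmm:cost}(a) gives $\cost(S^y\cap\calV_\alpha)\le\nu_\alpha(S^y)$. By Lemma~\ref{lmm:cost}(d),
\[
\int_\R\cost(S^y)\,dy\le\sum_\alpha\sum_v\nu_\alpha(v)\,|J(v)|\le2\cdot12\cdot2a.\qedhere
\]
\end{proof}

\begin{lemma}\label{lmm:separator}
There is an absolute constant $C_0$ with the following property. Let $\mu$ be a packing whose total weight $k:=\mu(\calV)$ satisfies $k\ge2$ and $k\ge C_0\,a\sqrt{\log k}$. Then some separation $(V_1,S,V_2)$ satisfies
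\begin{equation}
\cost(S)<\min\{\mu(V_1\cup S),\ \mu(V_2\cup S)\}. \label{eq:sparse}
\end{equation}
\end{lemma}
\begin{proof}
Let $\epsilon:=20a/k$. We take $C_0$ large enough that
\begin{equation}
\epsilon\le\frac1{200}\qquad\text{and}\qquad22\epsilon\le\frac{c_2}{4\sqrt{\log k}}. \label{eq:eps}
\end{equation}
Call $X\subseteq\calV$ {\em balanced} if every component of $G-X$ has $\mu$-weight at most $k/2$. Every tree decomposition has a balanced bag. So for every packing $\nu$ there is a balanced set $X$ with $\nu(X)\le a$. By the minimax theorem, there is a random balanced set $X$ with $\E\,\nu(X)\le a$ for all packings $\nu$ at once. Put $x(v):=\Pr[v\in X]$. Then $\sum_v\nu(v)x(v)\le a$ for every packing.

Let $Z:=\{v\mid x(v)\ge\epsilon\}$. Every packing gives $Z$ weight at most $a/\epsilon=k/20$. Hence $\cost(Z)\le k/20$ by Lemma~\ref{lmm:cost}(c). We distinguish two cases.

\medskip\noindent{\bf Case 1:} Every component of $G-Z$ has $\mu$-weight at most $0.9k$.
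If some component has weight at least $0.1k$, let $V_1$ be that component. Otherwise add components to $V_1$ until its weight reaches $0.1k$ or none is left. Let $V_2$ be the union of the remaining components. Both sets have weight at most $0.9k$, so $(V_1,Z,V_2)$ satisfies~\eqref{eq:sparse}.

\medskip\noindent{\bf Case 2:} Some component $M$ of $G-Z$ has $\mu(M)>0.9k$.
Define a random function $\xi$ on $\calV$ that is $0$ on $X$ and is an independent uniform sign $\pm1$ on each component of $G-X$. Then $\delta(u,v):=\E|\xi(u)-\xi(v)|$ is an $\ell_1$ pseudometric. Adjacent vertices satisfy $\delta(u,v)\le x(u)+x(v)$, which is less than $2\epsilon$ when both are in $M$.

Draw $u,v$ independently from $M$ in proportion to $\mu$. We have $\Pr[u\in X]\le a/(0.9k)\le1/9$. The probability that $u\notin X$ and that $v$ lies in the same component of $G-X$ is at most $0.5k/(0.9k)=5/9$. In all other cases, $|\xi(u)-\xi(v)|$ has expectation $1$ over the signs. Hence
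\begin{equation}
\E\,\delta(u,v)\ge1/3. \label{eq:spread}
\end{equation}

The size of $M$ is not bounded in terms of $k$, so we pass to a net. Let $Y\subseteq M$ be a maximal set with pairwise $\delta$-distances at least $8\epsilon$. Every vertex of $M$ is within $8\epsilon$ of $Y$. By~\eqref{eq:eps} and~\eqref{eq:spread}, this implies $|Y|\ge2$.

\begin{claim}\label{clm:net}
$|Y|\le k$.
\end{claim}

For each $y\in Y$, take a path in $G[M]$ with the fewest vertices from $y$ to a vertex at distance at least $\epsilon$ from $y$. This path is induced, and all its vertices are at distance less than $3\epsilon$ from $y$. By the triangle inequality, the values $x(v)$ on it sum to at least $\epsilon/2$. Vertices on different paths are more than $2\epsilon$ apart, so they are distinct and non-adjacent. Each hyperedge therefore contains at most two vertices of all these paths, and giving each such vertex weight $1/2$ defines a packing. Thus $|Y|\epsilon/4\le a$, which proves Claim~\ref{clm:net}.

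Move $u$ and $v$ to their nearest points of $Y$, breaking ties in a fixed way. The expected distance remains at least $1/3-16\epsilon\ge1/4$. Apply Theorem~\ref{thm:arv} to this distribution on $Y$. Extend the resulting function to a $1$-Lipschitz function on $\calV$ by $f(v):=\min_{y\in Y}(f(y)+\delta(y,v))$. Moving the two points back and using~\eqref{eq:eps}, we obtain
\[
\E|f(u)-f(v)|\ge\frac{c_2}{4\sqrt{\log k}}-16\epsilon\ge6\epsilon.
\]
Let $y_0$ be a median of $f$ on $\calV$ with respect to $\mu$. The triangle inequality gives $\E|f(u)-y_0|\ge3\epsilon$, and so
\[
\int_\R\min\{\mu(f\le y),\,\mu(f\ge y)\}\,dy=\sum_{v\in\calV}\mu(v)\,|f(v)-y_0|\ge0.9k\cdot3\epsilon=54a.
\]
Now apply Lemma~\ref{lmm:round} to $x$ and $f$. Since $48a<54a$, some $y$ satisfies
\[
\cost(S^y)<\min\{\mu(f\le y),\,\mu(f\ge y)\}.
\]
We have $\{f\le y\}\subseteq V_1^y\cup S^y$ and $\{f\ge y\}\subseteq V_2^y\cup S^y$, so this separation satisfies~\eqref{eq:sparse}.
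\end{proof}

\subsection{Building the tree decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $k_0=O(a\sqrt{\log(2a)})$ such that every $k\ge k_0$ meets the numerical conditions of Lemma~\ref{lmm:separator}. The theorem follows from the next claim with $U=\calV$ and $W=\emptyset$, because a tree decomposition of $G$ is also one of $\calH$.

\begin{claim}
Let $U$ and $W$ be disjoint vertex sets. Suppose that all neighbors of vertices in $U$ lie in $U\cup W$, and that $\cost(W)\le k_0+1$. Then $G[U\cup W]$ has a tree decomposition in which some bag contains $W$ and $h$ is at most $2k_0+2$ on every bag.
\end{claim}

We use lexicographic induction on the pair $(|U|,\cost(W))$, which takes finitely many values. If $U=\emptyset$, the single bag $W$ suffices by Lemma~\ref{lmm:cost}(b). If $U\ne\emptyset$ and $\cost(W)\le k_0$, move one vertex from $U$ to $W$. This raises the cost by at most $1$, and the induction hypothesis applies.

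In the remaining case, $k:=\cost(W)>k_0$. Let $\mu$ be the packing of an optimal order on $W$, so that $\mu(\calV)=k$. Let $(V_1,S,V_2)$ be the separation from Lemma~\ref{lmm:separator}. For $i\in\{1,2\}$, put
\[
U_i:=U\cap V_i,\qquad W_i:=S\cup(W\cap V_i).
\]
All neighbors of vertices in $U_i$ lie in $U_i\cup W_i$. List $S$ in its optimal order, followed by $W\cap V_i$ in the order of $W$. A vertex of $W\cap V_i$ has no neighbor in $V_{3-i}$, so all its earlier neighbors in $W$ still precede it. By Lemma~\ref{lmm:cost}(a) and~\eqref{eq:sparse},
\[
\cost(W_i)\le\cost(S)+\mu(V_i)<\mu(V_{3-i}\cup S)+\mu(V_i)=k.
\]
The induction hypothesis thus applies to both pairs $(U_i,W_i)$. Create a new bag $W\cup S$, and attach it to a bag containing $W_i$ in each of the two decompositions. The two decompositions share only the vertices of $S$, and no edge joins $V_1$ to $V_2$. So the result is a tree decomposition of $G[U\cup W\cup S]$. The new bag satisfies
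\[
h(W\cup S)\le\cost(W)+\cost(S)\le2k\le2k_0+2.
\]
Deleting the vertices outside $U\cup W$ from all bags completes the induction.
\end{proof}

\begin{cor}\label{cor:bounded}
A class of hypergraphs has bounded $\ssubw$ if and only if it has bounded $\subw$. There is a class with bounded $\ssubw$ and unbounded $\fhtw$.
\end{cor}
\begin{proof}
The first statement follows from Theorem~\ref{thm:upper} and $\subw\le\ssubw$. For the second, apply Theorem~\ref{thm:upper} to the class with bounded $\adw$ and unbounded $\fhtw$ constructed by Marx~\cite{marx11}.
\end{proof}

\begin{rmk}[Additive inequalities]
Both bounds in~\eqref{eq:main} carry over to the relaxed widths of \faqai{} queries without free variables~\cite{faqai}. The lower bound is the special case with no inequalities. For the upper bound, let $G$ be the primal graph of all hyperedges, including those of the inequalities. Define faces, packings and $\partial$ using only the hyperedges of finite factors, which cover $\calV$. The proofs of this section then apply unchanged. Passing from ordinary to relaxed tree decompositions does not increase $\ssubw$. It lowers $\subw$ by a factor of at most $2$, since inserting the union of any two adjacent bags between them turns a relaxed decomposition into an ordinary one.\qed
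\end{rmk}

\section{Conclusion}

We showed that restricting submodularity to intersections inside a hyperedge can raise the width from $w$ to $w(\log w)^{1/4-o(1)}$, and never raises it beyond $O(w\sqrt{\log w})$. This settles both questions from~\cite{faqai} about the position of $\ssubw$ between $\subw$ and $\fhtw$.

Our two exponents do not match. By Proposition~\ref{prop:cube}, gadgets with $\lambda=r^{1/2-o(1)}$ and $\log\beta=O(r)$ would show that $1/2$ cannot be lowered. Our gadgets reach $\lambda=r^{1/4-o(1)}$.

Theorem~\ref{thm:lower} is a lower bound on a width parameter, and the queries that witness it can be counted in time $\tilde O(N^w)$. Our algorithm gains by partitioning the result of a subquery and then using the parts as new input relations. It would be interesting to define a width that allows this operation in general, and to determine whether it stays within a constant factor of $\subw$.

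\end{document}
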